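# Minimax Joint Policy Evaluation in Coupled-Dynamics Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint Markov decision processes (JMDPs) specify how the counterfactual outcomes of different actions are coupled. Their mixed return moments can be learned by joint iterative policy evaluation (JIPE), but the known sample-based guarantee is almost-sure convergence without a rate. We determine the sample complexity of this problem. With $S$ states, $A$ actions and horizon $H$, estimating all normalized moments of order at most $n\le S$ to accuracy $\epsilon$ with confidence $1-\delta$ takes

$$\Theta\Big(\frac{S}{\epsilon^2}\Big[Hn\log\frac{eS}{n}+n\log A+H\log(en)\log\frac1\delta\Big]\Big)$$

outcome tables, with universal constants. A similar formula holds for every $n$ under the order-$n$ JIPE operator. The lower bound allows adaptive queries. The upper bound is attained by a tuning-free incremental JIPE whose iterate is a single vector of length $SA$. We also give the optimal Bellman residual certificate and quantify the cost of querying only a few actions jointly.

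## 1 Introduction

Comparing two actions beyond their expected values requires the joint law of their discounted return random variables (RVs) $Z^\pi(s,a)=\sum_{t\ge0}\gamma^tR_t$. Kaya, Ghasemi and Hashemi (2026), henceforth KGH, introduced JMDPs to define this law, and JIPE-$n$ to compute its mixed moments up to order $n$. They proved geometric convergence of the exact iteration, a residual certificate, and almost-sure convergence of an incremental variant.

**A limitation of the convergence theory.** These results do not say how many simulator calls are needed. JIPE-$n$ maintains about $(SA)^n$ numbers, and its incremental variant spends a fresh sample on each coordinate update. Its norm also loses a factor $2^{n-1}$ on normalized moments of order $n$.

**Contribution and scope.** Write $H=1/(1-\gamma)$.

- **Exact iteration.** We replace the certificate constant $2^{n-1}H$ by its optimal value, which is at most $1+H\log(en)$ (Theorem 4.1).
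- **Sample complexity.** Our main result gives upper and lower bounds that match up to universal constants in all of $n,S,A,H,\epsilon,\delta$ (Theorems 5.1 and 5.2).
- **Query width.** When only $m\ge n$ actions can be queried together, we find the minimax cost for each fixed $n$ (Theorem 5.3). This includes the pairwise interface of incremental JIPE-2. For $m<n$, we find the exact ambiguity that remains (Theorem 5.4).

We consider a known stationary policy in a finite JMDP, with a simulator that can be called at any state.

## 2 Related Works

**Joint MDPs.** The model and the moment operators are due to KGH, and extend the variance recursion of Sobel (1982). Kaya et al. (2026) prove Wasserstein contraction for joint return laws and treat control. Their convergence guarantees concern exact iterations. We know of no earlier minimax bound for JMDP moments.

**Marginal sample complexity.** The $H^3$ rate for unnormalized expected values goes back to Azar et al. (2013). Zurek and Chen (2026) determine the complexity of control up to constants under nonadaptive sampling. Rates for a single return law that are optimal up to logarithms appear in Rowland et al. (2024), Peng et al. (2024), and Kaya and Hashemi (2026). Closest to our target, Bringas Miranda et al. (2026) estimate the Chebyshev moments of one return in a weighted discrepancy, with a sample size independent of their number. For mixed moments in the maximum norm, we show that the sample size must grow with the order.

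**Scenarios and random iterations.** One can simulate independent truncated scenarios, as in Ng and Jordan (2000). Hoeffding's inequality then gives

$$O\Big(\frac{SH}{\epsilon^2}\log\frac n\epsilon\,\Big[\log\binom{SA+n}{n}+\log\frac1\delta\Big]\Big)$$

tables. For $n\le S$, our results show that this baseline is off by logarithmic factors, and they identify the exact order. Our estimator averages iterates (Polyak and Juditsky, 1992) of a system of random functions (Diaconis and Freedman, 1999). The view of constant-step temporal-difference learning as such a Markov chain is due to Amortila et al. (2020).

**Approximate inclusion–exclusion.** Theorem 5.4 transfers to JMDPs the polynomial method of Linial and Nisan (1990), sharpened by Kahn et al. (1996) and Buhrman et al. (1999).

## 3 Preliminaries

Let $\mathcal S,\mathcal A$ have sizes $S,A$, and let $\mathcal X=\mathcal S\times\mathcal A$. The letters $c,C$ denote positive universal constants that may change from line to line.

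**Definition 3.1 (JMDP and queries; KGH).** A JMDP consists of $\mathcal S$, $\mathcal A$, a discount $\gamma\in(0,1)$ and, for each state, a law on outcome tables in $([0,1]\times\mathcal S)^{\mathcal A}$. A *query of width $m$* names a state and at most $m$ actions, and returns their entries in a fresh table. A *table query* has width $A$.

**Definition 3.2 (Branch process).** Start $k$ branches at $x_{1:k}\in\mathcal X^k$. At each step, independent fresh tables are drawn at all states. A branch at $x_i=(s_i,a_i)$ reads $(R_i,s_i')$ from entry $a_i$ of the table at $s_i$. It moves to $x_i'=(s_i',a_i')$, where $a_i'\sim\pi(\cdot\mid s_i')$.

KGH use two conventions for the next actions, and we treat both.

- In their order-$n$ operator, the draws are *independent* across branches.
- In their second-order operator, branches with $x_i=x_j$ share a draw, and other draws are independent. We call this the *merging* convention.

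The two coincide for deterministic policies.

Let $\bar Z_i\in[0,1]$ be $1-\gamma$ times the return of branch $i$. The target is

$$M^\pi(x_{1:k})=\mathbb E\prod_{i=1}^k\bar Z_i,\qquad 1\le k\le n.$$

A *moment collection* $M$ is any real function on these tuples, extended by $M(\emptyset)=1$. In normalized units, the JIPE-$n$ operator is

$$(TM)(x_{1:k})=\mathbb E\sum_{I\subseteq[k]}\gamma^{|I|}(1-\gamma)^{k-|I|}\Big(\prod_{i\notin I}R_i\Big)M(x'_I).\tag{1}$$

Every subfamily of branches is again a branch process, so $TM^\pi=M^\pi$.

We write $\|\Delta\|_{(k)}$ for the largest absolute entry of $\Delta$ among orders $1,\dots,k$, and set $\|\Delta\|_{(0)}=0$. In these units, the norm of KGH is $\|\Delta\|_\lambda=H\max_{k\le n}2^{1-k}\|\Delta\|_{(k)}$.

An algorithm is *$(\epsilon,\delta)$-correct* if, on every JMDP with the given $\mathcal S,\mathcal A,\gamma$, its output satisfies $\|\hat M-M^\pi\|_{(n)}\le\epsilon$ with probability at least $1-\delta$.

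## 4 Exact joint iterative policy evaluation

The weights in (1) describe a thinning in which each branch survives a step with probability $\gamma$. The expected time until all $n$ branches have disappeared is

$$\tau_n=\sum_{t\ge0}\big(1-(1-\gamma^t)^n\big)\le1+H\log(en).$$

This quantity governs the propagation of errors. Appendix A contains all proofs.

**Theorem 4.1.** *Under either convention, let $k\le n$ and $K_t\sim\mathrm{Bin}(k,\gamma^t)$. For every $M$,*

$$\|T^tM-M^\pi\|_{(k)}\le\mathbb E\|M-M^\pi\|_{(K_t)},\qquad \|M-M^\pi\|_{(k)}\le\sum_{t\ge0}\mathbb E\|M-TM\|_{(K_t)}.\tag{2}$$

*In particular,*

$$\|T^tM-M^\pi\|_{(n)}\le\big(1-(1-\gamma^t)^n\big)\|M-M^\pi\|_{(n)},\qquad \|M-M^\pi\|_{(n)}\le\tau_n\|M-TM\|_{(n)}.$$

*Both constants are attained.*

The bounds of KGH in $\|\cdot\|_\lambda$ follow from (2), because

$$\mathbb E[2^{K_t}\mathbf 1\{K_t\ge1\}]=(1+\gamma^t)^k-(1-\gamma^t)^k\le2^k\gamma^t.$$

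Converting their certificate to $\|\cdot\|_{(n)}$ gives $2^{n-1}H$ in place of $\tau_n$.

## 5 Averaged incremental JIPE

A *sweep* makes one table query at each state and yields $(R(x),s'(x))_{x\in\mathcal X}$. It defines a random map of $[0,1]^{\mathcal X}$ into itself:

$$\Phi(z)(x)=(1-\gamma)R(x)+\gamma\sum_a\pi(a\mid s'(x))\,z(s'(x),a).$$

Under the merging convention, replace the sum by $z(s'(x),a'(x))$, with $a'(x)\sim\pi(\cdot\mid s'(x))$ drawn independently for each $x$.

Put $z^\otimes(x_{1:k})=\prod_iz(x_i)$. Expanding the product gives

$$\mathbb E\,\Phi(z)^\otimes=Tz^\otimes.\tag{3}$$

Thus a sampled backup with step size one, in which all coordinates share a sweep, preserves product form. With independent sweeps $\Phi_t,\tilde\Phi_t$, define

$$z_0=0,\qquad z_t=\Phi_t(z_{t-1}),\qquad \bar M_N=\frac1N\sum_{t=1}^Nz_t^\otimes,\qquad \tilde M_N=\frac1N\sum_{t=1}^N\tilde\Phi_t(z_t)^\otimes.$$

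The estimate $\bar M_N$ uses $SN$ queries. The variant $\tilde M_N$ uses $2SN$, and we need it only when $n>SA$. The recursion does not depend on $n$, $\epsilon$ or $\delta$. One iteration takes $O(SA)$ time and memory, plus $O(n)$ for each moment that is tracked.

### 5.1 Matching upper and lower bounds

Let $\Lambda(a,b)=\log\binom{a+b}{a}$, and set

$$\Gamma=H\,\Lambda(n,S)+\Lambda\big(\min\{n,SA\},SA\big)+H\log(en)\log\frac1\delta.$$

**Theorem 5.1.** *Let $n$ be arbitrary under the independent convention, or $n\le S$ under the merging convention. For every JMDP, policy, $N\ge1$ and $\delta\le1/8$, with probability at least $1-\delta$,*

$$\|\tilde M_N-M^\pi\|_{(n)}\le C\sqrt{\Gamma/N}.$$

*If $n\le SA$, the same bound holds for $\bar M_N$.*

**Theorem 5.2.** *Let $S\ge3$, $\gamma\ge1/2$, $\epsilon\le1/64$ and $\delta\le1/8$. Fix any $n$, any $A$, any policy and either convention. An $(\epsilon,\delta)$-correct algorithm that makes at most $Q$ table queries, even adaptively, has*

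$$Q\ge c\,S\Gamma/\epsilon^2.$$

Where both theorems apply, the minimax sample complexity is $\Theta(S\Gamma/\epsilon^2)$. For $n\le S$, this is the expression in the abstract. Taking $\delta=N^{-2}$ also gives almost-sure convergence at rate $\sqrt{\log N/N}$.

An order-$n$ moment looks about $H\log(en)$ steps ahead, which explains the last term of $\Gamma$. A union bound would multiply this longer horizon by the logarithm of the number of moments. The proof avoids that loss by using the fact that few branches survive to late times.

### 5.2 Narrower queries

**Theorem 5.3.** *Let $n\le m\le A$, $S\ge3$, $\gamma\ge1/2$, $\epsilon\le2^{-n-6}$ and $\delta\le1/8$. For any policy and either convention, the minimax number of width-$m$ queries is*

$$\Theta_n\Big(\frac S{\epsilon^2}\Big[H\log\frac S\delta+\Big(\frac Am\Big)^n\log\frac{SA}\delta\Big]\Big),$$

*with constants depending only on $n$. The lower bound allows adaptive queries. The upper bound needs no restriction on $S$ or $\gamma$.*

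The setting of incremental JIPE-2 is $n=m=2$. There, accuracy $\zeta\le H/512$ in $\|\cdot\|_\lambda$ costs

$$\Theta\big(S\zeta^{-2}[H^3\log(S/\delta)+H^2A^2\log(SA/\delta)]\big)$$

queries. This is linear in $S$, although there are $S^2A^2$ second moments.

To describe $m<n$, let $E_{n,m}$ be the least uniform error on $\{0,1\}^n$ with which a polynomial of degree at most $m$ approximates $y_1\cdots y_n$.

**Theorem 5.4.** *Let $1\le m<n\le A$ and $S\ge3$. Among pairs of JMDPs whose width-$m$ queries have identical laws, the largest $\|\cdot\|_{(n)}$-distance between the true moments is exactly $2E_{n,m}$. For $2^{1-n}\le\epsilon\le1/3$ and $\delta\le1/8$, the least width admitting an $(\epsilon,\delta)$-correct algorithm is $\Theta(\sqrt{n\log(1/\epsilon)})$.*

### 5.3 Consequence for the gap RV

Under the merging convention, the gap $G=Z^\pi(x)-Z^\pi(y)$ satisfies

$$\operatorname{var}(G)=H^2\big[M^\pi(x,x)+M^\pi(y,y)-2M^\pi(x,y)-(M^\pi(x)-M^\pi(y))^2\big].$$

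Substituting $\bar M_N$ gives the empirical variance of $H(z_t(x)-z_t(y))$, which is nonnegative. Its error is at most $8H^2\|\bar M_N-M^\pi\|_{(2)}$. For $S\ge2$, with probability at least $1-\delta$, all gap variances are therefore estimated within $CH^2\sqrt{(H\log(S/\delta)+\log A)/N}$.

## 6 Conclusion

Sharing samples across coordinates, taking unit steps and averaging gives a minimax-optimal form of incremental JIPE. Three questions remain open here: the exact order for randomized policies under the merging convention when $n>S$, the dependence on $n$ in Theorem 5.3, and rates under the arbitrary asynchronous schedules allowed by KGH.

## Appendix A: Proofs

We begin with two elementary estimates. For integers $1\le a\le b$, the standard bounds on binomial coefficients give

$$\tfrac12a\log(eb/a)\le\Lambda(a,b)\le2a\log(eb/a).\tag{4}$$

Next, let $W_q$ be the maximum of $q$ independent geometric lifetimes, so that $\mathbb P(W_q\le t)=(1-\gamma^t)^q$ and $\mathbb EW_q=\tau_q$. It can be obtained by dividing the maximum of $q$ standard exponentials by $\log(1/\gamma)$ and rounding up. That maximum has mean $\sum_{j\le q}1/j$. Hence

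$$\tau_q\le1+H\log(eq),\qquad \tau_q\ge\tfrac14H\log(eq)\quad\text{if }\gamma\ge\tfrac12.\tag{5}$$

By memorylessness, $\mathbb E(W_q-t)^+\le\tau_q\mathbb P(W_q>t)$. Summing over $t\ge0$ gives $\mathbb EW_q^2\le2\tau_q^2$.

### A.1 Proof of Theorem 4.1

We first separate the action draws from the table draws. A *pattern* $u$ of order $k$ is a list of states $s_{1:k}$ together with a partition of $[k]$ into clusters, on each of which the state is constant. Under the independent convention, only singleton clusters are allowed. Set

$$(\Pi M)(u)=\mathbb E\,M\big((s_i,a_i)_{i\le k}\big),$$

where each cluster independently draws one action from $\pi$. We use $\|\cdot\|_{(k)}$ for functions of patterns too. Clearly $\|\Pi\Delta\|_{(k)}\le\|\Delta\|_{(k)}$.

In (1), let $u_I'$ be the pattern with states $(s_i')_{i\in I}$. Its clusters are singletons under the independent convention, and the classes of equal $x_i$ under the merging convention. For a function $V$ of patterns, with $V(\emptyset)=1$, define $UV$ by (1) with $V(u_I')$ in place of $M(x_I')$. Integrating out the next actions gives $T=U\Pi$.

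Since rewards lie in $[0,1]$,

$$\|UV-UV'\|_{(k)}\le\mathbb E\|V-V'\|_{(K)},\qquad K\sim\mathrm{Bin}(k,\gamma).\tag{6}$$

Orders below $k$ are covered because the right side is nondecreasing in $k$. Let $L$ be the linear part of the affine map $T$. Composing binomial thinnings gives, for $t\ge1$,

$$\|L^t\Delta\|_{(k)}\le\mathbb E\|\Pi\Delta\|_{(K_t)}\le\mathbb E\|\Delta\|_{(K_t)},\qquad K_t\sim\mathrm{Bin}(k,\gamma^t).\tag{7}$$

In particular $L^t\to0$. Therefore $T^tM-M^\pi=L^t(M-M^\pi)$ and $M-M^\pi=\sum_{t\ge0}L^t(M-TM)$, which proves (2). The two consequences follow from $\|\Delta\|_{(K_t)}\le\mathbf 1\{K_t\ge1\}\|\Delta\|_{(n)}$.

For sharpness, let all rewards equal one. Then $L^t\mathbf 1$ equals $1-(1-\gamma^t)^k$ at order $k$. The choices $M-M^\pi=\mathbf 1$ and $M-M^\pi=\sum_tL^t\mathbf 1$ attain the two constants. ∎

### A.2 Proof of Theorem 5.1

If $\|Y_i\|_{L^q}\le b\sqrt q$ for all $q\ge1$ and $i\le J$, then the choice $q=p+\log J$ gives, for $p\ge1$,

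$$\big\|\max_i|Y_i|\big\|_{L^p}\le eb\sqrt{p+\log J}.\tag{8}$$

**Lemma A.1.** *Let $M_t$ be adapted vectors with entries in $[0,1]$, with $\mathbb E[M_t\mid\mathcal F_{t-1}]=\mathcal TM_{t-1}$ for an affine map $\mathcal T$. Put $\bar M=N^{-1}\sum_{t=1}^NM_t$ and $\xi_h=\bar M-\mathcal T^h\bar M$. For every convex combination $\ell$ of coordinates, every integer $h\ge1$ and every $p\ge1$,*

$$\|\ell(\xi_h)\|_{L^p}\le C\sqrt{hp/N}.$$

*Proof.* Since $\mathcal T^hM_t=\mathbb E[M_{t+h}\mid\mathcal F_t]$, the entries of $\xi_h$ lie in $[-1,1]$. We may thus assume $h\le N$. Write

$$N\xi_h=\sum_{t=1}^N(M_{t+h}-\mathcal T^hM_t)+\sum_{t=1}^h(M_t-M_{N+t}).\tag{9}$$

The second sum has entries of size at most $h\le\sqrt{hN}$. Split the first according to $t$ modulo $h$. This gives $h$ martingales, each with at most $2N/h$ increments whose entries lie in $[-1,1]$. By Azuma's inequality, each contributes at most $C\sqrt{pN/h}$ in $L^p$. ∎

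From now on, $M_t=z_t^\otimes$ and $\mathcal T=T$, as (3) permits.

The next two lemmas are needed only for $n>S$. For $y\in[0,1]^D$ and $\mathbf k\in\mathbb N_0^D$, write $y^{\mathbf k}=\prod_sy_s^{k_s}$, with $0^0=1$, and $|\mathbf k|=\sum_sk_s$.

**Lemma A.2.** *Let $\omega_1,\dots,\omega_b$ be independent. Let $g_i=g_i(\omega_i)\in[0,1]^D$ and $G_i=G_i(\omega_1,\dots,\omega_i)\in[0,1]$. For $q\ge1$,*

$$\Big\|\max_{|\mathbf k|\le n}\Big|\sum_{i=1}^b\big(g_i^{\mathbf k}G_i-\mathbb E[g_i^{\mathbf k}G_i\mid\omega_{<i}]\big)\Big|\Big\|_{L^q}\le C\sqrt{b(D+q)}.$$

*Proof.* We use two published results.

- A $[0,1]$-valued class of pseudo-dimension at most $D$ has $L^2(P)$ covering numbers at most $(C/\eta)^{CD}$ at scales $\eta\le1$, for every $P$ (Haussler, 1995).
- Suppose a process has sub-Gaussian increments for a metric with covering numbers $\mathcal N(\eta)$. Its oscillation is at most $C\big(\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta+r\cdot\mathrm{diam}\big)$ with probability at least $1-2e^{-r^2}$ (Dudley's inequality; Vershynin, 2018, Theorem 8.1.6).

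We symmetrize sequentially, as in Rakhlin et al. (2015). Take independent copies $\omega_i^+,\omega_i^-$ and independent uniform signs $\sigma_i$, and realize $\omega_i$ as $\omega_i^{\sigma_i}$. The unused copies form an independent copy of the sequence. By Jensen's inequality, the norm in question is at most the sum over $\pm$ of

$$\Big\|\max_{|\mathbf k|\le n}\Big|\sum_i\sigma_i\,g_i(\omega_i^\pm)^{\mathbf k}\,G_i(\omega_{<i},\omega_i^\pm)\Big|\Big\|_{L^q}.$$

Condition on all the copies. The last factor now depends only on $\sigma_{<i}$. By Azuma's inequality, the process indexed by $\mathbf k$ has sub-Gaussian increments for the Euclidean distance between the fixed vectors $(g_i(\omega_i^\pm)^{\mathbf k})_{i\le b}$.

On $(0,1]^D$, monomials are exponentials of linear functions of $\log y$, so their pseudo-dimension is at most $D$. The covering bound extends to points with zero coordinates by continuity, since only finitely many points and monomials are involved. The entropy integral is thus at most $C\sqrt{bD}$, and the diameter is at most $\sqrt b$. Dudley's inequality, together with Azuma's inequality at $\mathbf k=0$, proves the claim. ∎

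**Lemma A.3.** *Under the independent convention, let $n>S$ and $\theta:=\gamma^h\le S/(en)$. Then $\|\Pi\xi_h\|_{(n)}$ has $L^p$ norm at most $C\sqrt{h(S+p)/N}$ for every $p\ge1$.*

*Proof.* Again assume $h\le N$. Put $v_t(s)=\sum_a\pi(a\mid s)z_t(s,a)$. The entries of $\Pi M_t$ are the monomials $v_t^{\mathbf k}$ with $1\le|\mathbf k|\le n$.

Fix one residue class $t_0$ in (9) and condition on $v_{t_0}$. Put $w_i=v_{t_0+ih}$, and let $\omega_i$ be the block of $h$ sweeps leading from $w_{i-1}$ to $w_i$. By the splitting in Lemma A.1, it suffices to prove

$$\Big\|\max_{|\mathbf k|\le n}\Big|\sum_{i=1}^b\big(w_i^{\mathbf k}-\mathbb E[w_i^{\mathbf k}\mid\omega_{<i}]\big)\Big|\Big\|_{L^p}\le C\sqrt{b(S+p)}.\tag{10}$$

We have $w_i=\Psi_i(w_{i-1})$, where $\Psi_i$ is an affine self-map of $[0,1]^S$ determined by $\omega_i$. Its linear part is $\theta$ times a stochastic matrix. Hence $f_i=\Psi_i(\mathbf 1)$ satisfies $f_i-\theta\le w_i\le f_i$ coordinatewise. Dropping the index $i$, define for each state

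$$(g_s,\alpha_s,\beta_s,\chi_s)=\begin{cases}\big(f_s,\ 1-\frac{f_s-w_s}{2\theta f_s},\ 1,\ 1\big),&f_s>1/2,\\[2pt](1,\ 1,\ 2w_s,\ 0),&f_s\le1/2.\end{cases}$$

All four numbers lie in $[0,1]$, and $g$ depends only on the current block. In both cases,

$$w_s^{k_s}=g_s^{k_s}\,(1-2\theta+2\theta\alpha_s)^{k_s}\,\big(2^{-k_s}\beta_s^{k_s}+(1-2^{-k_s})\chi_s\big).$$

Note that $2\theta<1$. Take auxiliary independent variables $J_s\sim\mathrm{Bin}(k_s,2\theta)$ and $B_s\sim\mathrm{Bernoulli}(2^{-k_s})$, and set $\iota=(J_s,k_sB_s,1-B_s)_s\in\mathbb N_0^{3S}$. The law of $\iota$ depends only on $\mathbf k$ and $\theta$, and

$$w^{\mathbf k}=\mathbb E_\iota\big[g^{\mathbf k}(\alpha,\beta,\chi)^\iota\big],\qquad \mathbb E|\iota|\le2\theta n+\tfrac32S\le3S.\tag{11}$$

For each fixed $\iota$, let $Y_\iota$ be the maximum in Lemma A.2 with $D=S$ and $G_i=(\alpha_i,\beta_i,\chi_i)^\iota$. For $r\ge1$, apply Markov's inequality with $q=r(2S+p+|\iota|)$:

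$$\mathbb P\Big(Y_\iota>C\sqrt{br(2S+p+|\iota|)}\Big)\le e^{-rp}e^{-2S-|\iota|}.$$

Now $\sum_\iota e^{-|\iota|}=(1-1/e)^{-3S}\le e^{2S}$. So $Y^*=\sup_\iota Y_\iota/\sqrt{2S+p+|\iota|}$ satisfies $\mathbb P(Y^*>C\sqrt{br})\le e^{-rp}$ for all $r\ge1$. It follows that $\|Y^*\|_{L^p}\le C\sqrt b$.

By (11) and Jensen's inequality, each sum in (10) has absolute value at most $\mathbb E_\iota Y_\iota\le Y^*\sqrt{5S+p}$. This proves (10). ∎

*Proof of the theorem.* Let $\mathcal E=\bar M_N-M^\pi$, and set

$$p=\log(1/\delta),\qquad d=\min\{n,S\},\qquad h=\lceil H\log(en/d)\rceil,\qquad h_j=2^jh.$$

**Step 1: decomposition by time scale.** Since $\xi_t=\mathcal E-L^t\mathcal E$, telescoping gives $\mathcal E=\xi_h+\sum_{j\ge0}L^{h_j}\xi_{h_j}$. By (7),

$$\|\Pi\mathcal E\|_{(n)}\le\|\Pi\xi_h\|_{(n)}+\sum_{j\ge0}\mathbb E_{K_j}\|\Pi\xi_{h_j}\|_{(K_j)},\tag{12}$$

where now $K_j\sim\mathrm{Bin}(n,\gamma^{h_j})$, independently of the data. As $\gamma^h\le d/(en)$, we have $\mathbb EK_j\le de^{-2^j}$.

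**Step 2: counting patterns.** All the collections involved are invariant under permuting a tuple. After relabelling, a pattern has its states sorted and its clusters contiguous. So at most $2^k\binom{S+k}k\le e^{\psi(k)}$ patterns of order at most $k$ need to be considered, where

$$\psi(k)=k\log\big(2e(1+S/k)\big),\qquad\psi(0)=0.$$

The function $\psi$ is concave and increasing, and

$$\psi(de^{-2^j})\le4\cdot2^je^{-2^j}d\log(eS/d).$$

**Step 3: the series.** By Lemma A.1, (8), and the inequalities of Minkowski and Jensen, the $j$th summand of (12) has $L^p$ norm at most

$$C\sqrt{h_j/N}\,\Big(\sqrt{\psi(de^{-2^j})}+\sqrt p\,\min\{1,ne^{-h_j/H}\}\Big).$$

The first parts sum to at most $C\sqrt{hd\log(eS/d)/N}$. One of $\log(en/d)$ and $\log(eS/d)$ equals one, so (4) gives

$$hd\log(eS/d)\le4H\Lambda(n,S).\tag{13}$$

For the second parts, the terms with $h_j\le2H\log(en)$ are bounded by a geometric sum. For the other terms, $ne^{-h_j/H}\le e^{-h_j/(2H)}$. Together they contribute at most $C\sqrt{pH\log(en)/N}$.

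**Step 4: the first term.** The $L^p$ norm of $\|\Pi\xi_h\|_{(n)}$ is at most $C\sqrt{h(d\log(eS/d)+p)/N}$. For $n\le S$, this follows from Lemma A.1, (8) and Step 2. For $n>S$, it is Lemma A.3. By (13) and $h\le2H\log(en)$, we conclude that $\|\Pi\mathcal E\|_{(n)}$ has $L^p$ norm at most $C\sqrt{\Gamma/N}$. By (7), so does $\|L\mathcal E\|_{(n)}$.

**Step 5: the initial actions.** We have

$$\bar M_N-M^\pi=\xi_1+L\mathcal E,\qquad \tilde M_N-M^\pi=(\tilde M_N-T\bar M_N)+L\mathcal E.$$

Up to permutation, there are at most $e^{\Lambda(n,SA)}$ tuples. Lemma A.1 and (8) therefore bound $\|\xi_1\|_{(n)}$ in $L^p$ by $C\sqrt{(\Lambda(n,SA)+p)/N}$.

Given $(z_t)$, the difference $\tilde M_N-T\bar M_N$ is an average of independent centered terms, by (3). Hoeffding's inequality and (8) give it the same bound. When $n>SA$, use instead Lemma A.2 with $g_t=\tilde\Phi_t(z_t)$, $G_t=1$ and $D=SA$, which gives $C\sqrt{(SA+p)/N}$.

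In every case claimed, the error has $L^p$ norm at most $C\sqrt{\Gamma/N}$. Markov's inequality with $e^{-p}=\delta$ completes the proof. ∎

### A.3 Proof of Theorem 5.2

We use the standard change of measure (Kaufmann et al., 2016, Lemma 1). The divergence between the transcript laws $\mathbb P,\mathbb P'$ of two instances is the $\mathbb P$-expected sum of the divergences of the queries made. For every event $F$ determined by the transcript,

$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(F)\log\frac1{\mathbb P'(F)}-\log2.\tag{14}$$

**Lemma A.4.** *Consider $D$ coins with biases $p_{\vartheta_i}$, where $\vartheta\in\{0,1\}^D$. Suppose both divergences between $\mathrm{Bernoulli}(p_0)$ and $\mathrm{Bernoulli}(p_1)$ are at most $\kappa$. Suppose a procedure makes at most $Q$ adaptive tosses and, for every $\vartheta$, misidentifies fewer than $r$ coordinates with probability at least $1-\delta\ge7/8$.*

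1. *If $r=1$, then $\kappa Q\ge\frac12D\log(1/\delta)$.*
2. *If $D\ge2^{14}r$, then $\kappa Q\ge\frac14D\log(D/r)$.*

*Proof.* For part 1, compare $\vartheta=0$ with the $i$th unit vector. Let $N_i$ count the tosses of coin $i$. By (14),

$$\kappa\,\mathbb E_0N_i\ge\tfrac78\log(1/\delta)-\log2\ge\tfrac12\log(1/\delta).$$

Summing over $i$ gives the claim.

For part 2, draw $\vartheta$ uniformly. Let $l_i$ be the log-likelihood ratio of $p_1$ against $p_0$ on the observed tosses of coin $i$. The likelihood of the transcript factorizes over coins, so the posterior is a product measure with log-odds $l_i$.

The chain rule gives $\mathbb E\sum_i(2\vartheta_i-1)l_i\le\kappa Q$. Given the transcript, the $i$th summand has mean $|l_i|\tanh(|l_i|/2)\ge|l_i|-1$. Hence $\mathbb E\sum_i|l_i|\le\kappa Q+D$. With probability at least $1/2$, the average of the $|l_i|$ is then at most $2\kappa Q/D+2$.

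Given such a transcript, the errors are independent, with probabilities at least $e^{-|l_i|}/2$. By convexity, their number has mean at least

$$\mu_*=\tfrac D2e^{-2\kappa Q/D-2}.$$

Its variance is at most its mean. If $\mu_*\ge8r$, Chebyshev's inequality gives at least $r$ errors with conditional probability at least $1/2$. The procedure would then fail with probability at least $1/4$, a contradiction. Thus

$$2\kappa Q/D\ge\log\frac D{16e^2r}\ge\tfrac12\log\frac Dr.\qquad∎$$

**Reduction to coins.** Fix an integer $k\ge1$ and a positive integer RV $W$ with mean $\tau$ and $\mathbb EW^2\le2\tau^2$. Put

$$\mu(p)=\mathbb E(1-p)^W,\qquad \eta=64\epsilon,\qquad p_0=\frac1{8k\tau},\qquad p_1=(1+\eta)p_0\le\frac1{4k\tau}.$$

Bounding the divergence by the $\chi^2$-divergence, we may take $\kappa=2p_0\eta^2=1024\epsilon^2/(k\tau)$. For $p\le p_1$, Bernoulli's inequality gives $\mu(p)\ge1-1/(4k)$ and $-\mu'(p)\ge\tau-p\,\mathbb EW^2\ge\tau/2$. Therefore

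$$\mu(p_0)^k-\mu(p_1)^k\ge k\cdot\frac34\cdot\frac\eta{16k}=3\epsilon.$$

Suppose a family of JMDPs indexed by $\vartheta$ has the following property: for each $k$-set $B\subseteq[D]$, some fixed moment of order at most $n$ equals $\prod_{i\in B}\mu(p_{\vartheta_i})$. If two indices differ in at least $2k-1$ places, there is a $k$-set on which one is all zero and the other is all one. Their moments are then at least $3\epsilon$ apart. Selecting an index whose moments are closest to the output turns an $(\epsilon,\delta)$-correct algorithm into a procedure for Lemma A.4 with $r=2k-1$.

Both families below have two absorbing states $o_0,o_1$, with constant rewards $0$ and $1$. Their returns do not depend on the policy or the convention.

**Self-loop family.** This uses the self-loop device of Azar et al. (2013). Each of the other $D=S-2$ states carries one coin, shared by all its actions. With probability $p_{\vartheta_i}$, the outcome at state $i$ is reward $0$ and a move to $o_0$. Otherwise it is reward $1$ and a self-loop.

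All branches started at state $i$ have return $1-\gamma^{G_i}$, where the $G_i$ are independent and $\mathbb P(G_i\ge t)=(1-p_{\vartheta_i})^t$. With $W_q$ independent of $G_i$,

$$\mathbb E(1-\gamma^{G_i})^q=\mathbb P(W_q\le G_i)=\mathbb E(1-p_{\vartheta_i})^{W_q}.$$

The reduction thus applies with $W=W_q$ whenever $kq\le n$. A query is at most one toss.

Taking $k=1$ and $q=n$, part 1 of Lemma A.4 and (5) give

$$Q\ge cS\epsilon^{-2}H\log(en)\log(1/\delta).\tag{15}$$

If $D\ge2^{15}$, take $k=\min\{n,\lfloor D/2^{15}\rfloor\}$ and $q=\lfloor n/k\rfloor$. Then $cd\le k\le d$, where $d=\min\{n,S\}$. Part 2, (5) and (4) give

$$Q\ge cS\epsilon^{-2}Hd\log(en/d)\log(eS/d)\ge cS\epsilon^{-2}H\Lambda(n,S).\tag{16}$$

If $D<2^{15}$, then $\Lambda(n,S)\le C\log(en)$, and (16) follows from (15).

**One-step family.** Now give each of the $D=(S-2)A$ nonabsorbing state-action pairs its own independent coin. Its outcome is $(0,o_0)$ with probability $p_{\vartheta_i}$, and $(1,o_1)$ otherwise. The normalized return equals the first reward, so the reduction applies with $W=1$ and $k\le n$. A query is at most $A$ tosses.

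If $D\ge2^{15}$, take $k=\min\{n,\lfloor D/2^{15}\rfloor\}$. Part 2 gives $AQ\ge cD\epsilon^{-2}k\log(D/(2k))$. By (4),

$$Q\ge cS\epsilon^{-2}\Lambda(\min\{n,SA\},SA).\tag{17}$$

If $D<2^{15}$, then $SA\le3D$ is bounded, and (17) follows from (15). Averaging (15)–(17) proves the theorem. ∎

### A.4 Proof of Theorem 5.3

**Upper bound, first stage.** We estimate $\Pi M^\pi$, which is the fixed point of $\Pi U$. Start from $V_0=0$ on nonempty patterns. At iteration $t$, draw $n$ independent actions $a_{s,1},\dots,a_{s,n}\sim\pi(\cdot\mid s)$ at each state $s$, and query them jointly.

For each pattern, number its clusters, and let cluster $j$, located at state $s$, play $a_{s,j}$. Define $V_t$ at this pattern by evaluating the integrand of $UV_{t-1}$ at the resulting tuple and the observed outcomes. Then $V_t$ takes values in $[0,1]$, and $\mathbb E[V_t\mid\mathcal F_{t-1}]=\Pi UV_{t-1}$.

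By (6), $(\Pi U)^h$ is a $\frac12$-contraction in $\|\cdot\|_{(n)}$ for $h=\lceil H\log(2n)\rceil$. The average $\bar V$ of the iterates therefore satisfies

$$\|\bar V-\Pi M^\pi\|_{(n)}\le2\|\bar V-(\Pi U)^h\bar V\|_{(n)}.$$

There are $O_n(S^n)$ patterns. By Lemma A.1 and (8), $O_n(H\epsilon^{-2}\log(S/\delta))$ iterations make this at most $\epsilon/2$ with probability at least $1-\delta/2$. Each iteration uses $S$ queries.

**Upper bound, second stage.** Partition $\mathcal A$ into at most $3nA/m$ groups of size at most $\lfloor m/n\rfloor$. At each state, query each union of at most $n$ groups $N'$ times. This uses $O_n(S(A/m)^nN')$ queries.

For any tuple of order at most $n$, the actions it uses at a given state lie in one such union. We thus have $N'$ independent samples of its joint one-step outcome. Estimate $U\bar V$ at the tuple by averaging its $[0,1]$-valued integrand over these samples.

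By Hoeffding's inequality and a union bound, $N'=O_n(\epsilon^{-2}\log(SA/\delta))$ gives uniform error at most $\epsilon/2$ with probability at least $1-\delta/2$. Since $U$ is nonexpansive and $U\Pi M^\pi=M^\pi$, the total error is at most $\epsilon$.

**Lower bound.** A table query can simulate any narrower query, so Theorem 5.2 supplies the term $H\log(S/\delta)$. If $A<2n$, that term dominates the other up to a constant depending on $n$. Assume $A\ge2n$.

Keep $o_0,o_1$, and put $D=S-2$. At the other states, let action $a$ have outcome $(Y_a,o_{Y_a})$ with $Y_a\in\{0,1\}$. Its normalized return is $Y_a$.

A *block* is a set of $n$ actions at one such state. A *configuration* $\mathcal C$ is a family of blocks that are disjoint as subsets of $\mathcal X$. Put $\eta=3\cdot2^n\epsilon\le1/2$. The bits on each block $B\in\mathcal C$ have law

$$2^{-n}\Big(1+\eta\prod_{a\in B}(2y_a-1)\Big),$$

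independently across blocks. All remaining bits are independent and fair.

Proper subsets of a block of $\mathcal C$ carry uniform bits. So the order-$n$ moment of an arbitrary block is $2^{-n}+3\epsilon$ if it belongs to $\mathcal C$, and $2^{-n}$ otherwise. A correct algorithm therefore yields an estimate $\hat{\mathcal C}$ equal to $\mathcal C$ with probability at least $1-\delta$.

Let $j=\lceil DA/(4n)\rceil$. Any configuration of at most $j-1$ blocks occupies fewer than $DA/4$ pairs. It leaves at least $A/2$ free actions at each of at least $D/2$ states, so it has at least

$$F=\frac D2\Big(\frac A{2n}\Big)^n$$

extensions by one block. Draw $\mathcal C$ uniformly among configurations of $j$ blocks, draw $B$ uniformly from $\mathcal C$, and put $\mathcal C^-=\mathcal C\setminus\{B\}$. Given $\mathcal C^-$, the block $B$ is uniform among its extensions.

A query has the same law under $\mathcal C^-$ and $\mathcal C$ unless it contains $B$. In that case its divergence is $-\frac12\log(1-\eta^2)\le\eta^2$. A query contains at most $m^n$ blocks. Hence, for a budget of $Q$ queries,

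$$\mathbb E\,\mathrm{KL}(\mathbb P_{\mathcal C^-}\|\mathbb P_{\mathcal C})\le\eta^2Qm^n/F.$$

For fixed $\mathcal C$, the $j$ events $\{\hat{\mathcal C}=\mathcal C\setminus\{B\}\}$ are disjoint failures. So $\mathbb E\,\mathbb P_{\mathcal C}(\hat{\mathcal C}=\mathcal C^-)\le\delta/j$, while $\mathbb P_{\mathcal C^-}(\hat{\mathcal C}=\mathcal C^-)\ge7/8$. By (14) and Jensen's inequality,

$$\mathbb E\,\mathrm{KL}(\mathbb P_{\mathcal C^-}\|\mathbb P_{\mathcal C})\ge\tfrac78\log(j/\delta)-\log2\ge\tfrac12\log(j/\delta).$$

Since $j\ge\max\{1,SA/(12n)\}$, the two bounds give $Q=\Omega_n\big(S\epsilon^{-2}(A/m)^n\log(SA/\delta)\big)$. ∎

### A.5 Proof of Theorem 5.4

On orders at most $m$, the operator (1) involves at most $m$ actions at any state. Its fixed point is unique, so these moments are determined by the laws of width-$m$ queries.

Let $P$ be a multilinear polynomial of degree at most $m$ attaining $E_{n,m}$. By multilinearity, $|P(y)-y_1\cdots y_n|\le E_{n,m}$ on all of $[0,1]^n$. Every moment of order $k\le n$ is thus within $E_{n,m}$ of

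$$\mathbb E\,P(\bar Z_1,\dots,\bar Z_k,1,\dots,1).\tag{18}$$

This is a fixed affine combination of moments of order at most $m$. The distance in question is therefore at most $2E_{n,m}$.

Conversely, linear programming duality gives a signed measure on $\{0,1\}^n$ of total absolute mass one that annihilates polynomials of degree at most $m$ and integrates $y_1\cdots y_n$ to $E_{n,m}$. Since it annihilates constants, it equals $(\nu_+-\nu_-)/2$ for two probability measures $\nu_\pm$. These have the same $m$-wise marginals, and their product moments differ by $2E_{n,m}$.

Use $\nu_+$ and $\nu_-$ as the laws of $n$ bits at one state in the construction of Section A.4, and make all other outcomes deterministic. The two JMDPs attain the bound.

If $E_{n,m}>\epsilon$, no algorithm is correct on both of these indistinguishable instances. If $E_{n,m}\le\epsilon/2$, the upper bound of Theorem 5.3 at order $m$ estimates every expression (18) within $\epsilon/2$, with probability at least $1-\delta$, from finitely many queries. This also covers $m=n$, where $E_{n,n}=0$.

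Finally, for $2^{-n}\le\epsilon'\le1/3$, the least $m$ with $E_{n,m}\le\epsilon'$ is $\Theta(\sqrt{n\log(1/\epsilon')})$ (Buhrman et al., 1999). Applying this at $\epsilon'=\epsilon$ and $\epsilon'=\epsilon/2$ completes the proof. ∎
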